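\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb E}
\newcommand{\bp}{\mathbf p}
\newcommand{\bS}{\mathbf S}

\title{The Prelov inequality for arbitrary finite alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Prelov's inequality for the binary entropy function arises in maximizing mutual information under a constraint on the variational distance. For $n\geq2$ identical copies of a random variable with $N$ values, we prove that every maximizer obeys two ordering rules, the second of which is Prelov's inequality when $N=2$. We also compute the maximum: its graph is a polygonal line with at most $N(N-1)$ sides, given by a greedy rule.
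\end{abstract}

\maketitle

\section{Introduction}

Let $h(t)=-t\log t-(1-t)\log(1-t)$ be the binary entropy function, with natural logarithms. The following inequality was conjectured, and proved in several ranges, by Prelov \cite{Pre10}. The full statement appears in \cite{HX23} (see also Remark \ref{rem:HX}).

\begin{thm}[Huang and Xue, 2023]\label{thm:HX}
If $p=1-q>q>0$ and $n\geq2$ is an integer, then
\begin{equation}\label{eqn:Prelov}
p^n(1+q^n-p^n)h(q^n)>q^n(1+p^n-q^n)h(p^n).
\end{equation}
\end{thm}

This inequality concerns two letters, but it comes from an extremal problem of Pinsker \cite{Pin05} and Prelov \cite{Pre09} that makes sense for any finite alphabet. \emph{What does \eqref{eqn:Prelov} become when there are more letters?}

Let $X$ take the values $1,\dots,N$, $N\geq2$, with law $\bp=(p_i)$, where $p_1\geq\dots\geq p_N>0$. Let $X_1=\dots=X_n=X$. For a discrete random variable $Y$, denote by $I(Y)$ and $\tau(Y)$ the relative entropy and the variational distance (half the $\ell^1$ distance) between the law of $(X_1,\dots,X_n,Y)$ and the product of its marginals. The conditional laws $\pi^y$ of $X$ given $Y=y$ are called the \emph{posteriors} of $Y$. With
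$$a_i=p_i^n,\qquad m(\pi)=\sum_i\min(\pi_i,a_i),$$
and $H$ the Shannon entropy, we have
$$I(Y)=nH(\bp)-\bE H(\pi^Y),\qquad \tau(Y)=1-\bE\, m(\pi^Y).$$
The distance ranges from $\tau_-=1-\sum p_i^n$ (for constant $Y$) to $\tau_+=1-\sum p_i^{n+1}$ (for $Y=X$). The problem is to find
\begin{equation}\label{eqn:problem}
I_\tau=\max\{I(Y):\tau(Y)\leq\tau\},\qquad \tau_-\leq\tau\leq\tau_+.
\end{equation}
Bounds and asymptotics for such maxima are given in \cite{Pin05,Pre07,Pre09}, and an explicit formula in a special case in \cite{Pre10}. For $n=1$, the results of Rassouli and G\"und\"uz \cite{RG20} give a closed form when $N=2$, and in general a linear program of size exponential in $N$.

For a letter $j$ and a set $S\not\ni j$ of letters, write $a_S=\sum_{i\in S}a_i$. Let $\pi^{j,S}$ be the law with mass $a_i$ at each $i\in S$ and mass $1-a_S$ at $j$. We call it the \emph{vertex} with \emph{leader} $j$ and \emph{rivals} $S$. It is \emph{ranked} if $S$ is an initial segment, possibly empty, of $\{1,\dots,N\}\setminus\{j\}$. For $n\geq2$ there are $N2^{N-1}$ vertices, of which $N^2$ are ranked. Our answer to the question is the following.

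\begin{thm}\label{thm:order}
Let $n\geq2$ and let $Y$ be any maximizer in \eqref{eqn:problem}.
\begin{enumerate}
\item[(i)] Every posterior of $Y$ is a ranked vertex.
\item[(ii)] Let $p_i>p_k$. If $k$ is a rival in some posterior with leader $i$, then $i$ is a rival in every posterior with leader $k$.
\end{enumerate}
\end{thm}

Thus an optimal observation rules out rarer letters first, both within one posterior and between two of them. For $N=2$ and $p_1>p_2$, part (ii) is equivalent to \eqref{eqn:Prelov} (Remark \ref{rem:binary}). For $N\geq3$ the two posteriors may also differ at other letters, and we need a stronger inequality, Proposition \ref{prop:main}.

We can also compute $I_\tau$. A \emph{state} is a tuple $\bS=(S_1,\dots,S_N)$ such that every $\pi^{j,S_j}$ is a ranked vertex. A \emph{successor} of $\bS$ is a state obtained by strictly enlarging exactly one $S_j$.

\begin{thm}\label{thm:greedy}
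Let $n\geq2$. For each state $\bS$ there is a unique joint law of $X$ and a variable $Y_\bS\in\{1,\dots,N\}$ with posteriors $\pi^{1,S_1},\dots,\pi^{N,S_N}$. Start from $(\emptyset,\dots,\emptyset)$ and, as long as possible, pass from $\bS$ to any successor $\bS'$ minimizing
\begin{equation}\label{eqn:slope}
\frac{I(Y_\bS)-I(Y_{\bS'})}{\tau(Y_\bS)-\tau(Y_{\bS'})},
\end{equation}
where the denominator is always positive. Then the graph of $I_\tau$ is the polygonal line through the points $(\tau(Y_\bS),I(Y_\bS))$ so obtained. It has at most $N(N-1)$ sides.

If $p_1>\dots>p_N$ and $n\geq n_0(\bp)$, it has exactly $N(N-1)$ sides. In that case the letter $1$ becomes a rival of $2,3,\dots,N$ in turn, then the letter $2$ becomes a rival of $1,3,\dots,N$ in turn, and so on.
\end{thm}

Part (i) of Theorem \ref{thm:order} also has a consequence for Pinsker's original case.

\begin{cor}\label{cor:Pinsker}
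For $n=1$, some maximizer in \eqref{eqn:problem} has only ranked vertices as posteriors. Hence $I_\tau$ is given by a linear program in at most $N^2$ variables.
\end{cor}

\section{Proof of Theorem \ref{thm:order} for one posterior}\label{sec:one}

For $0<t<1$ we introduce
$$\phi(t)=\frac{h(t)}t,\qquad \kappa(t)=\frac{-\log(1-t)}{t}=\sum_{j\geq0}\frac{t^j}{j+1},\qquad \omega(t)=\sum_{j\geq1}\frac{t^j}{j(j+1)}.$$
Then
$$\phi(t)=h'(t)+\kappa(t)=1-\log t-\omega(t),\qquad -t\phi'(t)=1+t\omega'(t)=\kappa(t).$$
In particular $\phi$ is decreasing, and
\begin{equation}\label{eqn:phi}
1+\log\frac{1-t}{t}<\phi(t)<1+\log\frac1t.
\end{equation}
In this section we use only that $a_1\geq\dots\geq a_N>0$ and $a_i<p_i$. So $A:=\sum a_i<1$, and the leader of a vertex $\pi$ is the only letter $j$ with $\pi_j>a_j$.

The first step is known. Optimizing over posteriors goes back to \cite{WW75}, and the passage to vertices is that of \cite[Appendix A]{RG20}. Any discrete distribution on the simplex with mean $\bp$ is the distribution of $\pi^Y$ for some $Y$. The hyperplanes $\pi_i=a_i$ cut the simplex into polytopes on which $m$ is affine. An extreme point of such a polytope has $\pi_i\in\{0,a_i\}$ for all but one $i$, so it is a vertex. Splitting a posterior into these extreme points preserves $\bE\,m$, and strictly lowers $\bE H$ unless the posterior is already a vertex. Hence the maximizers in \eqref{eqn:problem} correspond to the solutions of
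\begin{equation}\label{eqn:LP}
\min\Big\{\sum w_\pi H(\pi):\ w\geq0,\quad \sum w_\pi\pi=\bp,\quad \sum w_\pi m(\pi)\geq1-\tau\Big\},
\end{equation}
where the sums run over all vertices.

Consider functions of the form
$$L(\pi)=H(\pi)-\lambda m(\pi)+\langle v,\pi\rangle,\qquad \lambda\geq0,\quad v\in\mathbb R^N.$$
A \emph{contact} is a vertex at which $L$ vanishes. We call $L$ a \emph{certificate} if $L\geq0$ at all vertices, hence on the whole simplex, and every letter leads some contact. By duality in \eqref{eqn:LP}, there is an $L\geq0$ for which all posteriors of the maximizer $Y$ are contacts. Each letter $j$ leads one of them, because $\bE\pi^Y_j=p_j>a_j$. So it suffices to prove (i) and (ii) for the contacts of an arbitrary certificate, which we now fix.

\begin{lem}\label{lem:exchange}
Let $\pi$ be a contact with leader $i$, and let $k\neq i$. Put
$$x=\pi_i+\pi_k,\qquad \alpha=a_i/x,\qquad \beta=a_k/x,\qquad d=v_i-v_k.$$
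Then $\alpha+\beta<1$. If $k$ is a rival, then
\begin{equation}\label{eqn:in}
\lambda+d\geq\phi(\beta),\qquad (1-\alpha-\beta)d\leq h(\alpha)-h(\beta).
\end{equation}
If $k$ is not a rival, then
\begin{equation}\label{eqn:out}
\lambda+d\leq\phi(\beta),\qquad d\leq\lambda(\alpha-\beta),\qquad \lambda\beta+td\leq h(t)\quad(\beta\leq t\leq1-\alpha).
\end{equation}
\end{lem}

\begin{proof}
We have $x\geq1-A+a_i+a_k$, so $\alpha+\beta<1$. Replace $(\pi_i,\pi_k)$ by $(x(1-t),xt)$. Up to an additive constant, $L/x$ becomes
$$\ell(t)=h(t)-\lambda\min(1-t,\alpha)-\lambda\min(t,\beta)-td,$$
which is therefore minimal on $[0,1]$ at $t=\pi_k/x$. If $k$ is a rival, compare $\ell(\beta)$ with $\ell(0)$ and $\ell(1-\alpha)$. Otherwise compare $\ell(0)$ with $\ell(\beta)$, $\ell(1)$ and $\ell(t)$.
\end{proof}

\begin{lem}\label{lem:log}
If $a_i\geq a_k$, then $v_i-v_k\leq\log(a_i/a_k)$.
\end{lem}

\begin{proof}
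Apply Lemma \ref{lem:exchange} to a contact with leader $i$, and put $R=\alpha/\beta\geq1$. If $k$ is a rival, then with $\epsilon=1-\alpha-\beta$,
$$d\leq\frac{h(1-\alpha)-h(\beta)}{\epsilon}=\frac1\epsilon\int_0^\epsilon\log\frac{\alpha+t}{\beta+t}\,dt\leq\log R.$$
Suppose that $k$ is not a rival. If $R=1$, then $d\leq0$ by \eqref{eqn:out}. If $R>1$, then $\lambda\beta\geq d/(R-1)$, and we may take $t=\beta/(\alpha+\beta)=1/(R+1)$ in \eqref{eqn:out}. Since $\log(1+1/R)<1/R<(\log R)/(R-1)$, this gives
$$\frac d{R-1}+\frac d{R+1}\leq h(t)=\log\Big(1+\frac1R\Big)+\frac{\log R}{R+1}<\frac{\log R}{R-1}+\frac{\log R}{R+1}.$$
Hence $d<\log R$.
\end{proof}

\begin{lem}\label{lem:ranked}
If $\pi^{j,S}$ is a contact, $k\in S$, $i\neq j$ and $a_i\geq a_k$, then $i\in S$.
\end{lem}

\begin{proof}
Suppose $i\notin S$ and put $y=1-a_S$. By \eqref{eqn:in}, \eqref{eqn:out} and \eqref{eqn:phi},
$$\lambda+v_j-v_k\geq\phi\Big(\frac{a_k}{y+a_k}\Big)>1+\log\frac y{a_k},\qquad
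\lambda+v_j-v_i\leq\phi\Big(\frac{a_i}y\Big)<1+\log\frac y{a_i}.$$
Subtracting gives $v_i-v_k>\log(a_i/a_k)$, contrary to Lemma \ref{lem:log}.
\end{proof}

So every contact is ranked, which proves Theorem \ref{thm:order} (i).

\begin{proof}[Proof of Corollary \ref{cor:Pinsker}]
Let $n=1$ and $\tau(Y)\leq\tau$. For $0<\theta<1$, let $m_\theta$ be the function $m$ built from $a_i=\theta p_i$. Then $m_\theta\geq\theta m$, so $\bE\,m_\theta(\pi^Y)\geq\theta(1-\tau)$. By what we have proved, some mixture of the $N^2$ ranked vertices built from these $a_i$ has mean $\bp$, satisfies the same constraint, and has mean entropy at most $\bE H(\pi^Y)$. Let $\theta\to1$ along a sequence on which the weights converge. The limit is a feasible mixture of ranked vertices that is at least as good as $Y$. Such mixtures form a compact set, so one of them is a maximizer. Thus \eqref{eqn:LP} may be restricted to ranked vertices.
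\end{proof}

\section{Proof of Theorem \ref{thm:order} for two posteriors}\label{sec:two}

We use the symmetric function introduced in \cite{HX23},
$$F(\alpha,\beta)=\frac{(1+\beta-\alpha)\phi(\beta)-(1+\alpha-\beta)\phi(\alpha)}{\alpha-\beta},$$
in terms of which \eqref{eqn:Prelov} reads $F(p^n,q^n)>0$. The next proposition is proved in Section \ref{sec:ineq}. The parameter $s$ will measure the other letters at which two posteriors differ.

\begin{prop}\label{prop:main}
Let $p>q>0$, $r=1-p-q\geq0$ and $0\leq s\leq r^2$. Put $\alpha=p^2/(1-s)$ and $\beta=q^2/(1-s)$. Then $F(\alpha,\beta)>0$. If moreover $s(1-s)\leq pr$, then
\begin{equation}\label{eqn:main}
\alpha F(\alpha,\beta)>\frac s{1-s}\cdot\frac{h(\alpha)-h(\beta)}{\alpha-\beta}.
\end{equation}
\end{prop}

Suppose that (ii) fails. Then there are contacts $\sigma=\pi^{k,B}$ and $\rho=\pi^{i,S}$ with
$$a_i>a_k,\qquad i\notin B,\qquad k\in S.$$
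Keeping $\sigma$ fixed, choose such $i$ and $\rho$ with $a_i$ maximal. By Lemma \ref{lem:ranked}, every $l\in B$ has $a_l>a_i$, and therefore lies in $S$. So $S$ is a disjoint union $B\cup T\cup\{k\}$. Put
$$y=1-a_B,\quad \xi_l=\sqrt{a_l/y},\quad p=\xi_i,\quad q=\xi_k,\quad r=1-p-q,\quad s=\sum_{l\in T}\xi_l^2.$$
Since $n\geq2$, we have $\sum_l\sqrt{a_l}\leq1$. With $\eta=\sum_{l\in B}\sqrt{a_l}$ we get $y\geq1-\eta^2\geq(1-\eta)^2$, so $\sum_{l\notin B}\xi_l\leq1$. Hence
\begin{equation}\label{eqn:r}
\sum_{l\in T}\xi_l\leq r,\qquad s\leq r^2.
\end{equation}

As $\rho_i+\rho_k=y(1-s)$, the inequalities \eqref{eqn:in} hold with $d=v_i-v_k$ and with $\alpha,\beta$ as in Proposition \ref{prop:main}. By the first assertion of that proposition,
$$(1-\alpha-\beta)(\phi(\beta)-\phi(\alpha))-2(h(\alpha)-h(\beta))=(\alpha-\beta)F(\alpha,\beta)>0.$$
So \eqref{eqn:in} gives $2d<\phi(\beta)-\phi(\alpha)$, and then
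\begin{equation}\label{eqn:lower}
2\lambda>\phi(\alpha)+\phi(\beta)>0.
\end{equation}

We claim that
\begin{equation}\label{eqn:claim}
(1-s)\xi_l\leq p\qquad\text{for all } l\in T.
\end{equation}
Suppose that this fails for some $l$, that is, $(1-s)\xi_l^2>\alpha$. Then $a_l>a_i$. Let $\pi$ be a contact with leader $l$. By the choice of $i$, the letter $k$ is not a rival in $\pi$, and $l$ is not a rival in $\sigma$. The second inequality of \eqref{eqn:out}, applied to $\sigma$ and to $\pi$, gives
$$\lambda\,\frac{a_l-a_k}{y}\leq v_l-v_k\leq\lambda\,\frac{a_l-a_k}{\pi_l},$$
so $\pi_l\leq y$. Adding the two instances of the first inequality of \eqref{eqn:out}, we obtain
\begin{equation}\label{eqn:upper}
2\lambda\leq\phi(a_l/y)+\phi(a_k/\pi_l)\leq\phi(\xi_l^2)+\phi(q^2).
\end{equation}
The function $\phi((1-s)t)-\phi(t)=\int_{1-s}^1\kappa(tu)\,du/u$ is nondecreasing in $t$. Since $q^2=(1-s)\beta$ and $\xi_l^2>\beta$,
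$$\phi(q^2)-\phi(\beta)\leq\phi((1-s)\xi_l^2)-\phi(\xi_l^2)<\phi(\alpha)-\phi(\xi_l^2).$$
This contradicts \eqref{eqn:lower} and \eqref{eqn:upper}, and proves \eqref{eqn:claim}.

By \eqref{eqn:r} and \eqref{eqn:claim} we have $s(1-s)\leq pr$, so \eqref{eqn:main} holds. On the other hand, \eqref{eqn:out} for $\sigma$ and the letter $i$ gives $d\geq\lambda(1-s)(\alpha-\beta)$. Write $D=(h(\alpha)-h(\beta))/(\alpha-\beta)$. Then by \eqref{eqn:in},
$$(1-\alpha-\beta)\phi(\beta)\leq(1-\alpha-\beta)(\lambda+d)\leq\Big(\frac1{1-s}+\alpha-\beta\Big)D.$$
In view of the identity
$$(1-\alpha-\beta)\phi(\beta)-(1+\alpha-\beta)D=\alpha F(\alpha,\beta),$$
this is the negation of \eqref{eqn:main}. The contradiction proves Theorem \ref{thm:order} (ii).

\section{Proof of Proposition \ref{prop:main}}\label{sec:ineq}

We study $F$ along rays from the origin. Put
$$P=\frac p{p+q},\qquad Q=1-P,\qquad z=\frac{(1-r)^2}{1-s},\qquad \mu=\frac z4.$$
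Then $P>1/2$, $\alpha=zP^2$, $\beta=zQ^2$ and $(\alpha+\beta)/2\geq\mu$. From $r\geq\sqrt s$ we get
\begin{equation}\label{eqn:z}
z\leq\frac{1-\sqrt s}{1+\sqrt s}\leq1.
\end{equation}
For fixed $P$, define
$$G(z):=zF(zP^2,zQ^2)=\frac{2\log(P/Q)+\omega(zP^2)-\omega(zQ^2)}{P-Q}-\frac{h(zP^2)}{P^2}-\frac{h(zQ^2)}{Q^2}.$$

\medskip
\textbf{Two lower bounds for $G$.} The first fraction is a power series in $z$ with positive coefficients, and $h$ is concave. So $G$ is convex. The computation of the quadratic case in \cite[Section 2]{HX23}, written as a series, gives
$$G(1)=\frac{2\big(Ph(Q^2)-Qh(P^2)\big)}{PQ(P-Q)}=\frac{2PQ}{P-Q}\sum_{j\geq1}\frac{P^{2j}-Q^{2j}}{(j+1)(2j+1)}>0.$$
Let $\gamma=P^2+Q^2=1-2PQ\in(1/2,1)$. Since $P^{2j}-Q^{2j}\leq(P-Q)\gamma^{j-1}$ for $j\geq1$,
$$\begin{aligned}
-G'(1)&=h'(P^2)+h'(Q^2)-\frac{\kappa(P^2)-\kappa(Q^2)}{P-Q}\geq\log\frac{5-\gamma}{1-\gamma}-\sum_{j\geq0}\frac{\gamma^j}{j+2}\\
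&\geq\log(5-\gamma)-\frac12+\frac{2\gamma}3+\frac{\gamma^2}4.
\end{aligned}$$
The last expression increases with $\gamma$ and exceeds $1.39$ at $\gamma=1/2$. By convexity,
\begin{equation}\label{eqn:G1}
G(z)>1.39\,(1-z),\qquad 0<z\leq1.
\end{equation}
In particular $F(\alpha,\beta)>0$, which is the first assertion.

Next, let $\delta=P-Q$. Using $\alpha\beta=\mu^2(1-\delta^2)^2$ and $\phi(t)=1-\log t-\omega(t)$, we expand
$$\begin{aligned}
G(z)={}&4+\sum_{j\geq1}\Big(\frac4{2j+1}-\frac{2z}j\Big)\delta^{2j}+z\,\frac{\omega(\alpha)-\omega(\beta)}{\alpha-\beta}\\
&+z\big(2\log\mu-2+\omega(\alpha)+\omega(\beta)\big).
\end{aligned}$$
For $z\leq2/3$ the series is nonnegative. As $\omega$ and $\omega'$ are increasing and convex, the difference quotient is at least $\omega'(\mu)$, and $\omega(\alpha)+\omega(\beta)\geq2\omega(\mu)$. Therefore
\begin{equation}\label{eqn:G2}
G(z)\geq4\big(\kappa(\mu)-2h(\mu)\big),\qquad 0<z\leq2/3.
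\end{equation}

\medskip
\textbf{The right side of \eqref{eqn:main}.} By Jensen's inequality, the mean of $\log(1-t)$ over $[\beta,\alpha]$ is at most $\log(1-\mu)$. The mean of $t^{-1/2}$ equals $\mu^{-1/2}$, so the mean of $-\log t$ is at most $-\log\mu$. Hence $(h(\alpha)-h(\beta))/(\alpha-\beta)\leq h'(\mu)$. Since $\alpha F(\alpha,\beta)=P^2G(z)$, it suffices to prove
\begin{equation}\label{eqn:goal}
G(z)>4c\,h'(\mu),\qquad\text{where}\quad c=\frac{s}{4P^2(1-s)}.
\end{equation}
Here $h'(\mu)>0$, and by \eqref{eqn:G1} we may assume $s>0$. We claim that
\begin{equation}\label{eqn:c}
c\leq\psi(\mu):=\frac{(1-4\mu)^2}{16\mu},\qquad c\leq\frac{25}{144},\qquad c\leq\frac{25}{12}\sqrt\mu.
\end{equation}

By \eqref{eqn:z}, $\sqrt s\leq(1-z)/(1+z)$. So $c\leq s/(1-s)\leq(1-z)^2/(4z)$, which is the first bound.

From $s<r$ and $s(1-s)\leq pr\leq r(1-r)$ we get $s+r\leq1$. Hence $s+\sqrt s\leq1$. With $g=(\sqrt5-1)/2$, this means $s\leq g^2$ and $1-s\geq g$. If $s\leq25/169$, the second bound follows from $c\leq s/(1-s)$. Otherwise we use $s(1-s)\leq P(1-r)r\leq P/4$ to get
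$$c\leq\frac1{64\,s(1-s)^3}.$$
The function $s(1-s)^3$ is log-concave. Its values at $25/169$ and $g^2$ are $0.0915\ldots$ and $g^5=0.0901\ldots$, so $c<1/(64\cdot0.09)=25/144$.

Finally, $s(1-s)\leq p=2P\sqrt{\mu(1-s)}$ gives
$$c\leq\frac{\sqrt\mu}{2P(1-s)^{3/2}}\leq g^{-3/2}\sqrt\mu<\frac{25}{12}\sqrt\mu.$$
This proves \eqref{eqn:c}.

We also need the following inequality in one variable, checked in Remark \ref{rem:E}:
\begin{equation}\label{eqn:E}
E(\mu):=\kappa(\mu)-2h(\mu)-\frac{25}{144}h'(\mu)>0,\qquad \frac1{144}\leq\mu\leq\frac19.
\end{equation}
We now prove \eqref{eqn:goal} in four cases. In the last three, by \eqref{eqn:G2}, it is enough to show that $\kappa(\mu)-2h(\mu)>c\,h'(\mu)$.

\textbf{Case I.} If $\mu\geq1/7$, then $z\geq4/7$, and by \eqref{eqn:c} and \eqref{eqn:G1},
$$4c\,h'(\mu)\leq\frac{(1-z)^2}z\log6\leq\frac34(1-z)\log6\leq1.35\,(1-z)<G(z).$$

\textbf{Case II.} If $1/9\leq\mu\leq1/7$, we use $c\leq\psi(\mu)$. On this interval
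$$(\kappa-2h-\psi h')'=\kappa'+\Big(\frac1{16\mu^2}-3\Big)h'-\psi h''>0.$$
Since $\psi(1/9)=25/144$, it follows that $\kappa-2h-\psi h'\geq E(1/9)>0$.

\textbf{Case III.} If $1/144\leq\mu\leq1/9$, we use $c\leq25/144$ and \eqref{eqn:E}.

\textbf{Case IV.} If $\mu\leq1/144$, note that $h(\mu)$ and $\sqrt\mu\log(1/\mu)$ are increasing there, and that $\log144<5$. So $h(\mu)<6/144$ by \eqref{eqn:phi}, and
$$c\,h'(\mu)\leq\frac{25}{12}\sqrt\mu\log\frac1\mu<\frac{125}{144}<1-\frac{12}{144}<\kappa(\mu)-2h(\mu).$$

\noindent This completes the proof of Proposition \ref{prop:main}.

\begin{rem}\label{rem:E}
Here is the verification of \eqref{eqn:E}. On $(0,1/9]$ we have
$$E'''(\mu)\geq-\frac2{\mu^2}+\frac{25}{144}\cdot\frac2{\mu^3}>0,$$
so $E'$ is convex. Also $\kappa'(t)<1/(1-t)$ gives $E'(1/9)<\frac98-2\log8+\frac{225}{128}<0$. Thus once $E'$ is negative it stays negative up to $1/9$, and the minimum of $E$ on $[1/144,1/9]$ is at an endpoint. Now $E=(1-2\mu)\kappa-(2\mu+\frac{25}{144})h'$. Using $\log\frac98>\frac2{17}$ and $\log2<0.6932$, we find
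$$\begin{aligned}
E(1/9)&=7\log\frac98-\frac{19}{16}\log2>0.8235-0.8232>0,\\
E(1/144)&=142\log\frac{144}{143}-\frac3{16}\log143>\frac{142}{144}-\frac{15}{16}>0.
\end{aligned}$$
\end{rem}

\begin{rem}\label{rem:HX}
We have used only the quadratic case of Theorem \ref{thm:HX}. The argument for $n\geq3$ in the arXiv version of \cite{HX23} takes $h(x)-xh'(x)$ to be $(2x-1)\log(1-x)$, whereas it equals $-\log(1-x)$. The theorem itself is unaffected, since Proposition \ref{prop:main} with $s=0$ gives $F(\alpha,\beta)>0$ whenever $\alpha>\beta>0$ and $\sqrt\alpha+\sqrt\beta\leq1$.
\end{rem}

\section{Proof of Theorem \ref{thm:greedy}}

The procedure is the parametric simplex method \cite{GS55} applied to \eqref{eqn:LP}. What has to be shown is that it needs only ranked vertices and never removes a rival.

\medskip
\textbf{The variables $Y_\bS$.} Fix a state $\bS$, and let $\Pi$ be the matrix with rows $\pi^{j,S_j}$. Subtract $a=(a_i)$ from each row to get a matrix $M$. Its off-diagonal entries are nonpositive and its row sums equal $1-A>0$. By the Neumann series, $M^{-1}$ exists, is nonnegative and has positive diagonal. So the row vector $w=(\bp-a)M^{-1}$ is strictly positive. Summing the coordinates of $wM=\bp-a$ gives $\sum w_j=1$, and then $w\Pi=\bp$. If $\zeta\Pi=0$, then $\sum\zeta_j=0$, so $\zeta M=0$ and $\zeta=0$. Thus $\Pi$ is invertible, and $Y_\bS$ exists and necessarily has the law $w$.

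\medskip
\textbf{The slopes.} Choose $u,b\in\mathbb R^N$ so that
$$\widetilde H=H-\langle u,\cdot\rangle\qquad\text{and}\qquad\widetilde m=m-\langle b,\cdot\rangle$$
vanish on the rows of $\Pi$. The vector $b$ is the unique solution of
\begin{equation}\label{eqn:b}
b_j=\frac{a_j+\sum_{i\in S_j}a_i(1-b_i)}{1-a_{S_j}},\qquad 1\leq j\leq N.
\end{equation}
Since $n\geq2$,
$$\sum_i(2a_i-a_i^2)\leq\sum_i(2p_i^2-p_i^4)\leq1.$$
Indeed, the middle sum is at most $2p_1$, which suffices if $p_1\leq1/2$. It is also at most $1-(1-p_1^2)^2+2(1-p_1)^2$, which suffices if $p_1>1/2$. It follows that the right side of \eqref{eqn:b} maps the box $\prod_j[a_j,1]$ into itself. By Brouwer's theorem, $b$ lies in this box, so $1+b_j-b_i>0$ for all $i,j$. Consequently
\begin{equation}\label{eqn:mono}
\widetilde m(\pi^{j,S})=a_j-b_j+\sum_{i\in S}a_i(1+b_j-b_i)
\end{equation}
is strictly increasing in $S$, and it vanishes at $S=S_j$.

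Let $\bS'$ be a successor, with new vertex $\pi'$ of weight $w'>0$. Then
$$\tau(Y_\bS)-\tau(Y_{\bS'})=w'\,\widetilde m(\pi')>0,\qquad I(Y_\bS)-I(Y_{\bS'})=w'\,\widetilde H(\pi').$$
So \eqref{eqn:slope} equals $\widetilde H(\pi')/\widetilde m(\pi')$.

\medskip
\textbf{Optimality.} We show by induction that, at each state visited, $\widetilde H-\lambda_0\widetilde m$ is a certificate for some $\lambda_0\geq0$. At the first state $u=0$, and we take $\lambda_0=0$. Suppose this holds at a state $\bS$ that has a successor. Let $\lambda_1\geq\lambda_0$ be the minimum of $\widetilde H/\widetilde m$ over \emph{all} vertices with $\widetilde m>0$. Then $L=\widetilde H-\lambda_1\widetilde m$ is again a certificate. A minimizing vertex is a contact of $L$, so it is ranked by Lemma \ref{lem:ranked}. By \eqref{eqn:mono} it is the new vertex of a successor. Therefore $\lambda_1$ is the minimum of \eqref{eqn:slope}.

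For any minimizing successor $\bS'$, the certificate $L$ vanishes at the $N$ linearly independent vertices of $\bS'$. So it has the required form for $\bS'$, and the induction continues. Moreover, for every $Y$, the inequality $\bE L(\pi^Y)\geq0$ reads
$$I(Y)\leq I(Y_\bS)+\lambda_1\big(\tau(Y)-\tau(Y_\bS)\big).$$
Equality holds for all mixtures of the posterior distributions of $Y_\bS$ and $Y_{\bS'}$. As $\lambda_1\geq0$, the segment between the two corresponding points lies on the graph of $I_\tau$. The process starts at $\tau_+$. It stops when $S_j=\{1,\dots,N\}\setminus\{j\}$ for all $j$, that is, at $\tau_-$. Each step increases $\sum|S_j|$, so there are at most $N(N-1)$ steps.

\medskip
\textbf{Large $n$.} Let $p_1>\dots>p_N$, and order the pairs $(i,j)$, $i\neq j$, lexicographically. We claim that for large $n$ no certificate has contacts $\sigma=\pi^{j,B}$ and $\rho=\pi^{j',S}$ with
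\begin{equation}\label{eqn:lex}
i\notin B,\qquad i'\in S,\qquad (i,j)<(i',j').
\end{equation}
The vertices of two consecutive states are contacts of one certificate. So the claim forces each step to add just the first pair $(i,j)$ with $i\notin S_j$. It also forces consecutive slopes to differ, since otherwise one certificate would serve three consecutive states. It remains to prove the claim.

All estimates below are for $n\to\infty$, uniformly over certificates. In Lemma \ref{lem:exchange} we have $x\to1$ and $\alpha,\beta\to0$, and in both cases $d\leq h(\alpha)/(1-\alpha-\beta)$ (take $t=1-\alpha$ in \eqref{eqn:out}). Hence all differences $v_i-v_k$ are $o(1)$. Assume \eqref{eqn:lex}. With $x=\sigma_j$ and $x'=\rho_{j'}+\rho_{i'}$, Lemma \ref{lem:exchange} gives
\begin{equation}\label{eqn:squeeze}
\phi(a_{i'}/x')+v_{i'}-v_{j'}\leq\lambda\leq\phi(a_i/x)+v_i-v_j.
\end{equation}
The two sides are $1-n\log p_{i'}+o(1)$ and $1-n\log p_i+o(1)$. Thus $\lambda\to\infty$, and $i<i'$ is impossible.

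So $i=i'$ and $j<j'$. By the case just excluded, $S$ contains no letter beyond $i$. By Lemma \ref{lem:ranked},
$$B=\{1,\dots,i-1\}\setminus\{j\},\qquad S=\{1,\dots,i\}\setminus\{j'\}.$$
Hence $0\leq x-x'\leq a_j$. Since $t\phi'(t)$ is bounded near $0$, \eqref{eqn:squeeze} gives $v_j-v_{j'}\leq Ca_j$ for a constant $C$. But Lemma \ref{lem:exchange} for $\rho$ and the letter $j$, where $\beta\sim a_j$ and $\alpha=o(a_j)$, gives
$$v_j-v_{j'}\geq(\beta-\alpha)\min\{\lambda,h'(\beta)\},$$
and the minimum tends to infinity. This contradiction proves the claim, and with it Theorem \ref{thm:greedy}.

\begin{rem}\label{rem:binary}
Let $N=2$ and $\bp=(p,q)$ with $p>q$. At the first state $u=0$ and $b=a$. The slopes \eqref{eqn:slope} towards $(\emptyset,\{1\})$ and $(\{2\},\emptyset)$ are, respectively,
$$\frac{h(p^n)}{p^n(1+q^n-p^n)}\qquad\text{and}\qquad\frac{h(q^n)}{q^n(1+p^n-q^n)}.$$
Inequality \eqref{eqn:Prelov} says that the first is strictly smaller. If it failed, then by Theorem \ref{thm:greedy}, whose proof does not use Sections \ref{sec:two} and \ref{sec:ineq}, the state $(\{2\},\emptyset)$ would give a maximizer violating Theorem \ref{thm:order} (ii). Conversely, for $N=2$ the argument of Section \ref{sec:two} has $B=T=\emptyset$ and uses only $F(p^n,q^n)>0$. So for two letters, part (ii) for all $\tau$ is equivalent to \eqref{eqn:Prelov}.
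\end{rem}

\end{document}
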